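# Likelihood integration along a reversible Markov chain

Claude

*Autonomous unpublished manuscript*

**Summary.** Kong, McCullagh, Meng, Nicolae and Tan proposed estimating an integral from Markov chain output by treating the draws as a sample from the mixture of all the transition densities used in the run. Every weight then depends on the future of the chain, and the estimator has lacked a general limit theory. This paper supplies one for stationary ergodic two-block Gibbs and Metropolis–Hastings samplers. With no assumption on the rate of mixing, the estimator is consistent for every integrable function supported where draws can fall. Without reversibility this can fail. Under a second-moment condition and a coverage condition the estimator is asymptotically normal, and its variance contains no autocorrelation terms. Both conditions hold for bounded, compactly supported integrands under Gaussian random-walk Metropolis sampling from any bounded, continuous, positive density, however heavy its tails. For a two-block Gibbs sampler with a spectral gap, the normalizing constant has mean absolute error $O(1/n)$ if and only if the sampler is of trace class. In that case the limit law is an explicit Gaussian quadratic form determined by the eigenvalues. This proves the rate reported by Kong et al. for probit regression.

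*Keywords*: Data augmentation; Forward–backward martingale; Importance sampling; Marginal likelihood; Metropolis–Hastings algorithm; Superefficiency; Trace class

## 1. Markov chain draws as a simulation design

Let $\mu$ be a measure on a set $\Gamma$, and suppose that $I(f)=\int f\,d\mu$ is required. A Markov chain in state $Z_i$ generates a draw $X_i$ from a known density $p(\cdot\mid Z_i)$, and uses that draw to choose its next state. Kong et al. (2003) treat $\mu$ as the unknown parameter of a statistical model. The likelihood then has the same form as for independent draws from $n$ different samplers, which leads to the *likelihood estimator*

$$
\hat I_n(f)=\sum_{i=1}^n \frac{f(X_i)}{\sum_{j=1}^n p(X_i\mid Z_j)}. \tag{1.1}
$$

The likelihood suggests that serial dependence should cost nothing. In their Section 5.2, Kong et al. also state, with numerical support but without proof, that (1.1) estimates a probit marginal likelihood at rate $1/n$.

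The difficulty is that the samplers $p(\cdot\mid Z_j)$ with $j>i$ were chosen in response to $X_i$. The estimator is therefore neither a martingale nor an ergodic average, and its denominators may be arbitrarily small. For reversible samplers, both obstacles can be removed by reading the run in both directions of time. This gives a finite sample expansion (Theorem 1), consistency and a central limit theorem (Theorem 2), and, for Gibbs samplers with a spectral gap, a converse bound and the second-order limit law (Theorems 3 and 4).

Tan (2006, 2008) developed the estimator for Metropolis–Hastings and other chains and proposed approximate variance formulae. Schuster and Klebanov (2021) studied it under the name Markov chain importance sampling. They proved limit theorems for an idealized version with the mixture replaced by its limit, observed that the real estimator often does considerably better, and left its analysis open. Rudolf and Sprungk (2020) obtained a variance free of autocorrelations for the different weights $1/p(X_i\mid Z_i)$, which do not involve the future but can have infinite variance. Other related results concern kernel-smoothed denominators (Delyon and Portier, 2016; Azaïs et al., 2018), a modified adaptive importance sampler (Marin et al., 2019) and fixed collections of samplers (Micaletto, 2026). The use of forward and backward martingales goes back to Lyons and Zheng (1988).

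## 2. Illustration

Let $(X,Z)$ be standard bivariate normal with squared correlation $0.9$, and run the Gibbs sampler. Let $q$ be proportional to the density of $X$, with integral $c$.

For estimating $E(X)$, the chain average has asymptotic variance $19/n$, and an average of independent draws has variance $1/n$. By Section 4, the ratio $\hat I_n(xq)/\hat I_n(q)$ has asymptotic variance $0.1/n$. The dependence that harms the chain average helps the likelihood estimator, because it stratifies the draws.

The non-trivial eigenvalues of this sampler are $0.9^l$, $l\ge1$. By Theorem 4, $n\{\hat I_n(q)/c-1\}$ has a limit distribution with mean $-9$ and standard deviation $4.2$.

## 3. An expansion for reversible samplers

### 3.1. Problem formulation

All spaces are standard Borel, $\mu$ is $\sigma$-finite and $p$ is jointly measurable. The chain $(Z_i)$ is stationary and ergodic with marginal law $\nu$. Given $Z_i$ and the past, $X_i$ has density $p(\cdot\mid Z_i)$. Two schemes are considered.

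**(G)** *Two-block Gibbs sampling.* The state $Z_{i+1}$ is drawn from the conditional law of $Z$ given $X=X_i$ under $p(x\mid z)\,\mu(dx)\,\nu(dz)$. The target density $\pi$ is the marginal density of $X$. This includes a Gibbs sampler with several blocks whose sweeps alternate in direction, $Z$ being the state after a forward sweep.

**(M)** *Metropolis–Hastings sampling.* Here $d\nu=\pi\,d\mu$. The proposal $X_i$ is accepted, giving $Z_{i+1}=X_i$, with probability $\alpha(Z_i,X_i)$; otherwise $Z_{i+1}=Z_i$. The function $\pi(z)p(x\mid z)\alpha(z,x)$ is symmetric. The acceptance rate $\bar\alpha(z)=\int p(x\mid z)\alpha(z,x)\,\mu(dx)$ is positive $\nu$-almost everywhere.

Write

$$
\rho(x)=\int p(x\mid z)\,\nu(dz),\qquad k(x,z)=\frac{p(x\mid z)}{\rho(x)},\qquad w=\frac f\rho .
$$

Thus $\rho$ is the marginal density of a draw, and $\int k(x,z)\,\nu(dz)=1$. In (G), $\rho=\pi$. In (M), accepted proposals have subprobability density $\pi\bar\alpha\le\rho$. Throughout, $f$ is integrable and vanishes where $\rho=0$.

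Put $X_i'=Z_i$ when step $i$ is an accepted Metropolis–Hastings move, and $X_i'=X_i$ in all other cases. By detailed balance,

$$
(Z_n,X'_{n-1},Z_{n-1},\dots,X_1',Z_1)\ \overset{d}{=}\ (Z_1,X_1,Z_2,\dots,X_{n-1},Z_n). \tag{3.1}
$$

### 3.2. Coverage

A *clock* is a bounded function $g\ge0$ with $\int g\,d\nu=1$. It enters only the analysis. The choice $g=1$ counts iterations, whereas a clock supported on a central region stops during long excursions into the tails. Suppressing the argument $x$, define

$$
\kappa_i=\frac{k(x,Z_i)}n,\quad \gamma_i=\frac{g(Z_i)}n,\quad S_i=\sum_{j\le i}\kappa_j,\quad C_i=\sum_{j\le i}\gamma_j,\quad \Delta=\max_{i\le n}|S_i-C_i|.
$$

Then $\hat I_n(f)=n^{-1}\sum_i w(X_i)/S_n(X_i)$. With $\Psi(t)=\min(t^2,t)$, define the *coverage defect* at $x$ by

$$
u_n(x)=E\,\Psi(\Delta)+d_n(x)+e_n(x),\qquad d_n(x)=\int\frac{k(x,z)^2}{k(x,z)+n}\,\nu(dz).
$$

In (G), set $e_n=0$ and $v_n=u_n$. In (M), set

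$$
e_n(x)=\min\left[1,\ \frac{\pi(x)\{1+k(x,x)\}}{n\rho(x)}\right],\qquad v_n=u_n\log(12/u_n).
$$

Jensen's inequality gives $d_n\ge1/(n+1)$. Also $E\Delta\le2$, and $E\Delta\to0$ by the ergodic theorem. Hence $u_n\le4$, and both $u_n$ and $v_n$ tend boundedly to zero. Finally, let

$$
M_n=\frac1n\sum_{i=1}^n\big[w(X_i)-E\{w(X_i)\mid Z_i\}\big].
$$

**Theorem 1.** *Consider scheme (G) or (M) with a clock $g$. There are events $\mathcal A_n$, not depending on $f$, with $\operatorname{pr}(\mathcal A_n)\to1$, such that for $n\ge16$*

$$
E\{\hat I_n(|f|);\mathcal A_n\}\le K\int|f|\,d\mu. \tag{3.2}
$$

*If $\int f^2/\rho\,d\mu<\infty$, then also*

$$
E\left\{\Big|\hat I_n(f)-I(f)-\frac{M_n}{C_n}\Big|;\mathcal A_n\right\}\le K\int|f|\,v_n\,d\mu+K\left(\frac1n\int\frac{f^2}{\rho}\,u_n\,d\mu\right)^{1/2}. \tag{3.3}
$$

*The constant $K$ depends only on $\sup g$. In (G) with $g=1$, the event $\mathcal A_n$ is certain and $C_n=1$.*

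The proof occupies Sections 3.3 and 3.4, where $\lesssim$ hides constants depending only on $\sup g$.

### 3.3. Forward and backward martingales

If step $i$ is an accepted Metropolis–Hastings move, let $i'$ be the next accepted step. In all other cases let $i'=i$. Then $X_i=X'_{i'}$, and the map $i\mapsto i'$ is injective. Given an acceptance at $x$, the holding time $\tau_i=i'-i$ is geometric with mean $1/\bar\alpha(x)$.

Let $\mathcal A_n$ be the event that

$$
|C_j-C_i-(j-i)/n|\le1/32\qquad(0\le i\le j\le n) \tag{3.4}
$$

and, in (M), that $\max_{i\le n}\tau_i\le n/4$ and $S_n(Z_n)\ge1/32$.

Condition (3.4) has probability tending to 1 by the ergodic theorem. The holding time condition fails with probability at most $\int n\bar\alpha(1-\bar\alpha)^{\lfloor n/4\rfloor}d\nu$, which tends to 0 by dominated convergence. By (3.1), $S_n(Z_n)$ has the law of $S_n(Z_1)$. Given $Z_1=x$, the state after the first acceptance has a law absolutely continuous with respect to $\nu$, so $S_n(x)\to1$ almost surely. Thus $\operatorname{pr}(\mathcal A_n)\to1$.

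Write $A_i=S_i-C_i$ and $B_i=A_n-A_i$, with $B_i=0$ for $i>n$. At $x=X_i$,

$$
S_n=C_n+A_i+B_{i'}+t_i,\qquad |t_i|\le\tau_i\{k(x,x)+\sup g\}/n,
$$

where $t_i=0$ unless step $i$ is an accepted move. Let $\operatorname{cl}(y)=\max\{-1,\min(1,y)\}$, and put $R_i=\operatorname{cl}(A_i)^2+\operatorname{cl}(B_{i'})^2+|\operatorname{cl}(t_i)|$, evaluated at $X_i$. On $\mathcal A_n$, again at $x=X_i$,

$$
\left|\frac1{S_n}-\frac1{C_n}+\frac{\operatorname{cl}(A_i)+\operatorname{cl}(B_{i'})}{C_n^2}\right|\lesssim R_i+\frac{1(S_n<1/32)}{S_n}. \tag{3.5}
$$

This is Taylor's formula when $|A_i|$, $|B_{i'}|$ and $|t_i|$ are all at most $1/12$. Otherwise $R_i\ge1/144$, and the inequality is immediate.

If $F_i(x)\ge0$ depends only on $x$ and $Z_1,\dots,Z_i$, then

$$
E\{n^{-1}|w(X_i)|F_i(X_i)\}=\int|f|\,E(\kappa_iF_i)\,d\mu. \tag{3.6}
$$

By (3.1), the same identity holds with $X'_j$ and $\kappa_{j+1}$ for functions of $x$ and $Z_{j+1},\dots,Z_n$. Now

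$$
\sum_{i\le n}\kappa_i\operatorname{cl}(A_i)^2+\sum_{j<n}\kappa_{j+1}\operatorname{cl}(B_j)^2\le2(\sup g+\Delta)\operatorname{cl}(2\Delta)^2\lesssim\Psi(\Delta). \tag{3.7}
$$

In (M), the mean holding time gives

$$
E|w(X_i)\operatorname{cl}(t_i)|\le\int|w|\,\pi\bar\alpha\,\min\left\{1,\frac{k(x,x)+\sup g}{n\bar\alpha}\right\}d\mu\lesssim\int|f|e_n\,d\mu .
$$

Consequently

$$
E\Big\{n^{-1}\sum_i|w(X_i)|R_i\Big\}\lesssim\int|f|u_n\,d\mu. \tag{3.8}
$$

Next replace $n^{-1}\sum_i\{w\operatorname{cl}(B_{i'})\}(X_i)$ by $n^{-1}\sum_{j<n}\{w\operatorname{cl}(B_j)\}(X'_j)$. The sums agree in (G). In (M), the second has at most one extra term, belonging to the first acceptance, for which $X_j'=Z_1$. The mean absolute value of that term is at most

$$
n^{-1}\int|w|\,\pi\min(1,n\bar\alpha)\,d\mu\le\int|f|e_n\,d\mu .
$$

Subtracting conditional means gives

$$
\begin{aligned}
n^{-1}\sum_{i\le n} w(X_i)&=M_n+\int fS_n\,d\mu,\\
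n^{-1}\sum_{i\le n}\{w\operatorname{cl}(A_i)\}(X_i)&=N^++\int f\sum_{i\le n}\kappa_i\operatorname{cl}(A_i)\,d\mu,\\
n^{-1}\sum_{j<n}\{w\operatorname{cl}(B_j)\}(X_j')&=N^-+\int f\sum_{j<n}\kappa_{j+1}\operatorname{cl}(B_j)\,d\mu .
\end{aligned}
$$

Here $N^+$ is a sum of martingale differences, and so is $N^-$ in reversed time. By (3.6) and (3.7), applied to $f^2/\rho$, each has second moment $\lesssim n^{-1}\int f^2\rho^{-1}u_n\,d\mu$.

In the expansion (3.5), the three integrals combine to $\int fJ\,d\mu$, where

$$
J=\frac{S_n}{C_n}-\frac1{C_n^2}\Big\{\sum_{i\le n}\kappa_i\operatorname{cl}(A_i)+\sum_{j<n}\kappa_{j+1}\operatorname{cl}(B_j)\Big\}.
$$

When $\Delta\le1/2$, no clipping occurs. Since $A_i+B_{i-1}=A_n+\kappa_i-\gamma_i$ and $S_n=C_n+A_n$, the first-order terms cancel exactly:

$$
J=1-C_n^{-2}\Big\{A_n^2+\sum_i\kappa_i(\kappa_i-\gamma_i)-\kappa_1A_n\Big\}.
$$

This cancellation removes the autocorrelation. In this case $\kappa_i\le1+\gamma_i$, so on $\mathcal A_n$

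$$
|J-1|\lesssim\Psi(\Delta)+\sum_i\Psi(\kappa_i)+1/n.
$$

When $\Delta>1/2$, the same bound follows from $|J-1|\lesssim1+S_n\lesssim\Psi(\Delta)$. Since $E\sum_i\Psi(\kappa_i)\le2d_n$, we obtain $E(|J-1|;\mathcal A_n)\lesssim u_n(x)$.

Only the last term of (3.5) remains. Put

$$
\Lambda_n=\frac1n\sum_i\frac{|w(X_i)|}{S_n(X_i)}\,1\{S_n(X_i)<1/32\}.
$$

The next subsection shows, for every integrable $f$, that

$$
E(\Lambda_n;\mathcal A_n)\lesssim\int|f|v_n\,d\mu. \tag{3.9}
$$

This completes the proof of (3.3). It also gives (3.2), because $\hat I_n(|f|)\le\Lambda_n+32n^{-1}\sum_i|w(X_i)|$.

### 3.4. Draws with small denominators

Let $\omega=\omega(x)=\operatorname{pr}(\Delta\ge1/16)$, so that $\omega\le256u_n$. The draws are of four kinds.

(a) *The last draw.* On $\mathcal A_n$, the inequality $S_n<1/32$ forces $\Delta\ge1/16$. Since $\kappa_n\le S_n$, identity (3.6) bounds this contribution by $\int|f|\omega\,d\mu$.

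(b) *Rejected proposals with $i<n$.* Delete the repeated state $Z_{i+1}$. This can only decrease the denominator, and on $\mathcal A_n$ the total clock remains at least $1/2$. By the Markov property, the joint law of the rejected draw and the shortened path is bounded by $p(x\mid Z_i)\mu(dx)$ times the law of a stationary path of length $n-1$. The total contribution is therefore at most

$$
\int|f|\,E\Big(\sum_{i<n}\frac{\kappa_i}{S_{n-1}};\ 0<S_{n-1}<\tfrac1{32},\ C_{n-1}\ge\tfrac12\Big)d\mu\le\int|f|\omega\,d\mu .
$$

(c) *Accepted proposals with $i<n\le i'$.* Here $X_i=Z_n$, so there is no contribution on $\mathcal A_n$.

(d) *All other draws.* Put $m=1$ in (G) and $m=\pi\bar\alpha/\rho$ in (M). Condition on $X_i=x$ and, in (M), on its acceptance and holding time. Such values of $x$ have density $m\rho$. The sequences

$$
(Z_i,Z_{i-1},\dots)\qquad\text{and}\qquad(Z_{i'+1},Z_{i'+2},\dots)
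$$

are then independent copies of the chain, with a common law $\operatorname{pr}_x$ that does not depend on the holding time. Its initial density relative to $\nu$ is $k(x,z)$ in (G) and $k(x,z)\alpha(z,x)/m$ in (M). Reversing the first $j$ states shows that, for any event $F$ determined by $(S_j,C_j)$,

$$
\operatorname{pr}_x(F)\le(n/m)\,E(\kappa_j;F).
$$

On every path, $\sum_j\kappa_j1(S_j\le t)\le t$. Hence, for $t\le1/32$,

$$
\sum_{j=1}^n\operatorname{pr}_x(S_j\le t)\le\frac{nt}m,\qquad
\sum_{j=1}^n\operatorname{pr}_x\big(S_j\le t,\ C_j\ge\tfrac3{32}\big)\le\frac{nt\omega}m. \tag{3.10}
$$

If $S_n(X_i)\le t$, each of the two sequences contributes at most $t$ to $S_n$. Their lengths, $i$ and $n-i'$, are positive, and on $\mathcal A_n$ one is at least $3n/8$. By (3.4), the longer sequence satisfies $S_j\le t$ and $C_j\ge3/32$ for every $j\in[n/8,3n/8]$. There are at least $n/8$ such integers, so by (3.10) this has probability at most $\min(1,8t\omega/m)$.

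Using independence, and summing over the length of the other sequence, the conditional probabilities of these events have average over $i$ at most

$$
2\min(1,t/m)\min(1,8t\omega/m).
$$

Splitting the range of $S_n(X_i)$ at $t=2^{-5},2^{-6},\dots$ now bounds the contribution by

$$
\int|f|\sum_t\frac{4m}{t}\min(1,t/m)\min(1,8t\omega/m)\,d\mu .
$$

The terms with $t\le m$ sum to $O(\omega)$, and in (G) there are no others. Those with $t>m/\omega$ also sum to $O(\omega)$. The rest number at most $1+\log_2(1/\omega)$, and each is at most $32\omega$. The sum is therefore $\lesssim v_n(x)$. This proves (3.9) and Theorem 1. ∎

### 3.5. A non-reversible counterexample

Reversibility made a small denominator require two independent unlikely events. Without it, (1.1) can be inconsistent.

Take counting measure and $Z_{i+1}=X_i$. From state 0 the chain enters loop $l\ge1$ with probability $p_l$, and otherwise stays. Loop $l$ passes through its own states $s_1,t_1,\dots,s_{N_l},t_{N_l}$ and returns to 0. The chain leaves each $t_j$ immediately, but leaves each $s_j$ with probability $\varepsilon_l=\exp(-2^{l+2})$ per step. Let $f=2^{-l}/N_l$ at each $t_j$ of loop $l$, and $f=0$ elsewhere. Then $I(f)=1$.

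After exactly one complete traversal of loop $l$, the denominators at its states $t_j$ are $\varepsilon_l$ times independent geometric variables. Their reciprocals have mean

$$
\sum_{r\ge1}(1-\varepsilon_l)^{r-1}/r\ge\log(1/\varepsilon_l)=2^{l+2}.
$$

Choose $N_l$ so large that the loop then contributes at least 2 to (1.1) with probability at least $1-2^{-l}$. Choose $p_l$ so that its product with the mean loop length is $4^{-l}$. The chain is irreducible, aperiodic and positive recurrent.

At time $n=\lceil1/p_l\rceil$, the mean length of loop $l$ is $o(n)$, and the probability of exactly one complete traversal stays bounded away from 0. Thus $\limsup_n\operatorname{pr}\{\hat I_n(f)\ge2\}>0$.

## 4. Asymptotic distribution and standard errors

### 4.1. Consistency and normality

Let $\hat w_i=w(X_i)/S_n(X_i)$. This is $n$ times the $i$th term of (1.1), so it is computable.

**Theorem 2.** *In scheme (G) or (M), $\hat I_n(f)\to I(f)$ in probability for every integrable $f$ vanishing where $\rho=0$. In (G), the convergence also holds in mean.*

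*Suppose further that $\int f^2/\rho\,d\mu<\infty$ and that, for some clock,*

$$
\sqrt n\int|f|v_n\,d\mu\to0. \tag{4.1}
$$

*Then*

$$
\sqrt n\{\hat I_n(f)-I(f)\}\Rightarrow N(0,\sigma^2),\qquad\sigma^2=E\big[\operatorname{var}\{w(X_1)\mid Z_1\}\big].
$$

*The sample variance of the $\hat w_i$ converges in probability to $\operatorname{var}\{w(X_1)\}\ge\sigma^2$. In (G), $(2n)^{-1}\sum_{i<n}(\hat w_{i+1}-\hat w_i)^2$ converges in probability to $\sigma^2$.*

Thus the standard error computed as though the draws were independent is asymptotically conservative.

*Proof.* For bounded $w$, consistency follows from (3.3), dominated convergence and $EM_n^2=O(1/n)$. For general $f$, apply (3.2) to $f1(|w|>b)$ and let $b\to\infty$.

Under the further assumptions, the right side of (3.3) is $o(n^{-1/2})$, and $C_n\to1$. The martingale central limit theorem (Hall and Heyde, 1980, Chapter 3) applies to $M_n$: stationarity gives the Lindeberg condition, and the average conditional variance converges to $\sigma^2$.

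On $\mathcal A_n$, separating the draws according to whether $S_n(X_i)\ge1/32$ gives

$$
n^{-1}\sum_i\{\hat w_i-w(X_i)/C_n\}^2\lesssim n^{-1}\sum_iw(X_i)^2R_i+n\Lambda_n^2 .
$$

The first term tends to 0 in mean by (3.8) applied to $f^2/\rho$. The second tends to 0 in probability by (3.9) and (4.1). We may therefore replace $\hat w_i$ by $w(X_i)$ in both variance estimators and use the ergodic theorem. In (G), $X_1$ and $X_2$ are independent and identically distributed given $Z_2$, so $E\{w(X_2)-w(X_1)\}^2=2\sigma^2$. ∎

### 4.2. A criterion for coverage

Let $P$ be the transition operator of $(Z_i)$ on $L^2(\nu)$. Following Kipnis and Varadhan (1986), put

$$
\mathcal E(\zeta)=\langle\zeta,(1-P)\zeta\rangle,\qquad\|h\|_{-1}^2=\sup_\zeta\{2\langle h,\zeta\rangle-\mathcal E(\zeta)\}.
$$

We use the standard maximal inequality

$$
E\max_{i\le n}\Big\{\sum_{j\le i}h(Z_j)\Big\}^2\lesssim n\|h\|_{-1}^2. \tag{4.2}
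$$

To check it, first let $h=(1-P)\zeta$. Then $h(Z_j)+h(Z_{j+1})$ is the sum of the forward martingale difference $\zeta(Z_{j+1})-P\zeta(Z_j)$ and the backward difference $\zeta(Z_j)-P\zeta(Z_{j+1})$. Each has variance at most $2\mathcal E(\zeta)=2\|h\|_{-1}^2$. Doob's inequality handles their sums, and $\|h\|^2\le2\|h\|_{-1}^2$ handles the end terms. Spectral truncation extends the result to general $h$.

Define $\chi(x)=1+\|k(x,\cdot)-g\|_{-1}^2$, taken as infinite if $k(x,\cdot)\notin L^2(\nu)$. In (M), add $\pi(x)\{1+k(x,x)\}/\rho(x)$ to $\chi(x)$. By (4.2), $u_n\lesssim\min(1,\chi/n)$. Hence $\sqrt n\,v_n\lesssim\sqrt\chi$, and $\sqrt n\,v_n\to0$ wherever $\chi$ is finite. Condition (4.1) therefore holds whenever

$$
\int|f|\sqrt\chi\,d\mu<\infty. \tag{4.3}
$$

The chain has *spectral gap* $\delta>0$ if $\mathcal E(\zeta)\ge\delta\operatorname{var}_\nu(\zeta)$ for all $\zeta$. Geometrically ergodic reversible chains have this property (Roberts and Rosenthal, 1997). It gives $\|k(x,\cdot)-1\|_{-1}^2\le\|k(x,\cdot)\|^2/\delta$. In Section 2, Mehler's formula makes this bound a multiple of $\exp(9x^2/19)$, so (4.3) holds for $f=xq$.

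A gap also gives, for $g=1$,

$$
E\Psi(\Delta)\lesssim d_n(x)/\delta. \tag{4.4}
$$

Indeed, split $k$ into $k1(k\le n)$ and $k1(k>n)$, and let $\Delta_1,\Delta_2$ be the corresponding centred maxima. Then $\Psi(\Delta)\le4\Delta_1^2+2\Delta_2$. Inequality (4.2) gives $E\Delta_1^2\lesssim E(k^2;k\le n)/(\delta n)$, while $E\Delta_2\le2E(k;k>n)$.

### 4.3. Metropolis–Hastings sampling

**Corollary.** *In scheme (M) on $\mathbb R^d$ with Lebesgue measure, all the assumptions of Theorem 2 hold in each of the following cases.*

*(a) The chain has a spectral gap, $p$ is bounded, and $f=h\pi$ with $\int h^2\pi<\infty$ and $\int|h|\sqrt\pi<\infty$.*

*(b) The proposal density is a bounded non-increasing function of $|x-z|$, the acceptance probability is $\min\{1,\pi(x)/\pi(z)\}$, the target is bounded, continuous and positive, and $f$ is bounded with compact support.*

Case (b) places no condition on the tails of $\pi$ or on the rate of mixing.

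*Proof.* (a) Applying the gap inequality to indicators of sets of small probability gives $\bar\alpha\ge\delta$ almost everywhere. Hence $\rho\ge\delta\pi$ and $\int f^2/\rho<\infty$. Both $\|k(x,\cdot)\|^2$ and $k(x,x)$ are at most $\sup p/\rho(x)$. Thus $\chi$ is bounded by a multiple of $1+1/\pi$, and (4.3) holds.

(b) Constants here may depend on the sampler and on $f$. Let $f$ vanish for $|x|>b$, let $O$ be the ball of radius $b+2$, and take $g=1_O/\nu(O)$. Write $\zeta_O=\langle g,\zeta\rangle$. First,

$$
\int_O(\zeta-\zeta_O)^2d\nu\lesssim\mathcal E(\zeta). \tag{4.5}
$$

To see this, divide the segment joining two points of $O$ into a fixed number of pieces, short enough that the proposal density is bounded below on each step. Apply the Cauchy–Schwarz inequality, integrate over the two endpoints and change variables linearly in each piece. The same argument on larger balls shows that the chain is ergodic.

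For $|x|\le b$ and all $z$,

$$
k(x,z)\lesssim\int_Op(y\mid z)\alpha(z,y)\,dy.
$$

Indeed, $\rho(x)$ and $\alpha(z,y)$ are bounded below. If $z\in O$, the integral is bounded below. If $z\notin O$, every point of the unit ball centred at $(b+1)z/|z|$ is at least as close to $z$ as $x$ is. Consequently

$$
\langle k(x,\cdot)-g,\zeta\rangle^2\le\int k(x,z)\{\zeta(z)-\zeta_O\}^2\nu(dz)\lesssim\mathcal E(\zeta)+\int_O(\zeta-\zeta_O)^2d\nu .
$$

By (4.5), $\chi$ is bounded on the support of $f$, as is $1/\rho$. ∎

To estimate the target mean of $h$, use $\hat I_n(hq)/\hat I_n(q)$ with $q\propto\pi$. Centre $h$, and suppose that $h\in L^2(\pi)$ and that the assumptions of Theorem 2 hold for $f=h\pi$. The ratio then has asymptotic variance $\sigma^2/n$. In two common cases this never exceeds the asymptotic variance of the chain average.

In (G), $\sigma^2\le\operatorname{var}_\pi(h)$, and the autocovariances of $h(X_i)$ are non-negative (Liu et al., 1994). For Gaussian random-walk Metropolis sampling, the kernel $p(x\mid z)\min\{\pi(x),\pi(z)\}$ is positive semidefinite, being a product of two such kernels (compare Doucet et al., 2015). Thus $\mathcal E(\zeta)\le\int\bar\alpha\zeta^2d\nu$, and the variance constant of the chain average satisfies

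$$
2\|h\|_{-1}^2-\|h\|^2\ \ge\ \int h^2\pi/\bar\alpha\ \ge\ \int h^2\pi^2/\rho\ \ge\ \sigma^2 .
$$

## 5. Applications to Bayesian computation

### 5.1. The error of the marginal likelihood

This section concerns scheme (G), for which $P$ is positive semidefinite. Let $q=c\pi$ be the product of likelihood and prior, and put $\hat c=\hat I_n(q)$. Then $w$ is constant and $M_n=0$. Define

$$
\bar d_n=\int d_n\,\pi\,d\mu=E\left\{\frac{k(X_1,Z_1)}{k(X_1,Z_1)+n}\right\},\qquad T=\iint(k-1)^2\,\pi\,d\mu\,d\nu .
$$

By monotone convergence, $n\bar d_n\uparrow1+T$. The operator $P$ is of trace class precisely when $T<\infty$. In that case $T$ is the sum of its non-trivial eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

**Theorem 3.** *Suppose that scheme (G) has spectral gap $\delta$. There is a constant $K_\delta$, depending only on $\delta$, such that for $n\ge16$ and $f\ge0$*

$$
I(f)-E\hat I_n(f)\ge\int f\,d_n\,d\mu-K_\delta I(f)/n, \tag{5.1}
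$$

$$
\bar d_n-K_\delta/n\ \le\ E|\hat c/c-1|\ \le\ K_\delta\,\bar d_n. \tag{5.2}
$$

*In particular, $E|\hat c/c-1|=O(1/n)$ if and only if $T<\infty$. For $f\ge0$ with $\int f^2/\pi\,d\mu<\infty$, condition (4.1) with $g=1$ is necessary and sufficient for $\sqrt n\,E|\hat I_n(f)-I(f)-M_n|\to0$.*

*Proof.* All the assertions follow from (5.1), Theorem 1, (4.4) and $\bar d_n\ge1/(n+1)$. It remains to prove (5.1). Constants now depend only on $\delta$.

Fix $x$, and write $k_j=k(x,Z_j)$ and $L_j=k_1+\dots+k_j$. Put $\ell_0=1$ and, for $j\ge1$,

$$
\ell_j(\theta)=E(k_1e^{-\theta L_j})=E(k_je^{-\theta L_j}).
$$

This is the Laplace transform of $L_j$ under $\operatorname{pr}_x$, and it decreases in $j$. Past and future are independent given $X_i$, so

$$
E\hat I_n(f)=\int fW\,d\mu,\qquad W=\int_0^\infty\sum_{i=1}^n\ell_i\ell_{n-i}\,d\theta .
$$

We must show that $W\le1-d_n+O(1/n)$, uniformly in $x$.

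On $L^2(\nu)$, let $D$ denote multiplication by $e^{-\theta k(x,\cdot)}$, and put

$$
H=D^{1/2}PD^{1/2},\qquad a=D^{1/2}1,\qquad b=ka,\qquad s(\theta)=E(1-e^{-\theta k_1}).
$$

The gap gives $0\le H\le(1-\delta)+\delta\,a\otimes a$. Hence $\|H\|\le1-\delta s(\theta)$, and

$$
Ee^{-\theta L_j}=\langle a,H^{j-1}a\rangle\le e^{-j\delta s(\theta)}. \tag{5.3}
$$

*Step 1: $Q_j=\int_0^\infty\ell_j\,d\theta$ is $O(1/j)$.* We have $Q_j=E(k_j/L_j)$, with $0/0=0$. By monotonicity,

$$
jQ_{2j}\le E\sum_{i=j+1}^{2j}\frac{k_i}{k_i+L_j}.
$$

For $r=0,1,\dots$, let $\theta_r$ solve $s(\theta_r)=2^r/j$. If there is no solution, set $\theta_r=\infty$ and interpret $e^{-\theta_rk}$ as $1(k=0)$. Let $r^*$ be the first $r$ for which $\theta_rL_j\ge1$ or $\theta_r=\infty$.

Since $y/(1+y)\le1-e^{-y}$, the preceding sum is at most $Y_{r^*}$, where $Y_r=\sum_{i=j+1}^{2j}(1-e^{-\theta_rk_i})$. The gap gives $EY_r^2\le4^r+2^{r+1}/\delta$. For $r\ge1$, inequality (5.3) gives $\operatorname{pr}(r^*=r)\le\exp(1-\delta2^{r-1})$. By the Cauchy–Schwarz inequality, $EY_{r^*}=O(1)$.

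The term $i=n$ of $W$ is therefore $O(1/n)$. Also $k_je^{-\theta L_j}\le\int_{L_{j-1}}^{L_j}e^{-\theta t}dt$, so $\sum_{j\ge1}\ell_j\le1/\theta$. By monotonicity, $\sum_{i<n}\ell_i\ell_{n-i}\le4/(n\theta^2)$. Thus the range $\theta>1$ contributes at most $4/n$ to the remaining terms.

*Step 2: reduction to the leading eigenvalue.* Let $h(\theta)=\|H\|$. The rank-one bound shows that, apart from at most one simple eigenvalue, the spectrum of $H$ lies in $[0,1-\delta]$.

If $h>1-\delta$, let $e$ be the corresponding unit eigenvector, and put $\tilde\ell_j=h^{j-1}\langle b,e\rangle\langle a,e\rangle$ and $a_\perp=a-\langle a,e\rangle e$. Otherwise put $\tilde\ell_j=0$ and $a_\perp=a$. In either case,

$$
\delta\|a_\perp\|^2\le\langle a,(1-H)a\rangle=E\{e^{-\theta k_1}(1-e^{-\theta k_2})\}\le\theta,\qquad\|b\|^2\le1/\theta .
$$

Since $\ell_j=\langle b,H^{j-1}a\rangle$, it follows that $|\ell_j-\tilde\ell_j|\le\varepsilon_j=\delta^{-1/2}(1-\delta)^{j-1}$. For $i\le j=n-i$,

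$$
\ell_i\ell_j\le\tilde\ell_i\tilde\ell_j+\varepsilon_i\ell_j+(1+\delta^{-1/2})\varepsilon_j.
$$

By Step 1, the last two terms contribute $O(1/n)$ after summation and integration over $(0,1]$.

*Step 3: the leading term.* Let $r(\theta)=E(k_1e^{-\theta k_1})$, which decreases to 0. The Cauchy–Schwarz inequality gives $\langle b,e\rangle^2\le r(\theta)\langle ke,e\rangle$.

For $\theta>0$, the operator $H$ is continuously differentiable in norm, with derivative $-(kH+Hk)/2$. Thus $h$ is locally Lipschitz, and $h'=-h\langle ke,e\rangle$ almost everywhere on $\{h>1-\delta\}$. The representation $h=\|P^{1/2}DP^{1/2}\|$ shows that $h$ is non-increasing and that $h\ge\langle1,D1\rangle\ge e^{-\theta}$. Therefore

$$
\int_0^1\sum_{i<n}\tilde\ell_i\tilde\ell_{n-i}\,d\theta\le\frac n{n-2}\int_0^\infty r\,d(1-h^{n-2})\le\frac n{n-2}\int_0^\infty r(\theta)\,ne^{-n\theta}d\theta .
$$

The second inequality uses integration by parts and $1-h^{n-2}\le1-e^{-n\theta}$. The final integral equals $E\{nk_1/(n+k_1)\}=1-d_n$. ∎

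The constants do not involve dimension, so Theorem 3 also determines the run length required. Consider the product of $N$ independent copies of a sampler with a gap and finite mutual information $\iota=E\log k(X_1,Z_1)$. The gap is unchanged, and $N^{-1}\log k\to\iota$ in probability. Fix $\varepsilon>0$ and let $n,N\to\infty$. If $\log n\ge(\iota+\varepsilon)N$, then $\hat c/c\to1$ in mean. If $\log n\le(\iota-\varepsilon)N$, then $\hat c/c\to0$ in mean. This parallels the threshold of Chatterjee and Diaconis (2018) for independent importance sampling.

### 5.2. The limit law at rate $1/n$

**Theorem 4.** *In scheme (G), if $T<\infty$, then*

$$
n(\hat c/c-1)\ \Rightarrow\ -\sum_{l\ge1}\big(\lambda_l\xi_l^2+\sqrt{\lambda_l}\,\xi_l\eta_l\big),
$$

*where the $\xi_l$ and $\eta_l$ are independent standard normal variables. The limit has mean $-T$ and variance $T+2\sum_l\lambda_l^2$.*

*Proof.* The operator $P$ is compact, so ergodicity implies a gap. Constants here may depend on the sampler. Truncate the singular value expansion of $k$:

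$$
k(x,z)=1+\sum_{l\le m}\sqrt{\lambda_l}\,\phi_l(x)\psi_l(z)+r(x,z),\qquad\|r\|^2=\varepsilon^2=\sum_{l>m}\lambda_l.
$$

Correspondingly write $S_n-1=F+V/n$. Here $F=\sum_{l\le m}\sqrt{\lambda_l}\,\bar\psi_l\phi_l$ and $V(x)=\sum_{j\le n}r(x,Z_j)$, and bars denote averages over the run.

We first control $V$. Let $\mathcal B_n$ be the event that $S_i(X_i)\le2$ and $(S_n-S_i)(X_i)\le2$ for every $i\le n$. By (3.6) and its reversal,

$$
\operatorname{pr}(\mathcal B_n^c)\le2n\int E(S_n;S_n>2)\,\pi\,d\mu\le4\int E\{n(S_n-1)^2;S_n>2\}\,\pi\,d\mu .
$$

For almost every $x$, $\sqrt n(S_n-1)$ is asymptotically normal with convergent variance (Kipnis and Varadhan, 1986), so its square is uniformly integrable. The last expectation therefore tends to 0. It is dominated by a multiple of $\|k(x,\cdot)\|^2$, and hence $\operatorname{pr}(\mathcal B_n)\to1$.

Let $V_i=\sum_{j\le i}r(\cdot,Z_j)$ and $V^*=\max_{i\le n}|V_i|$. By (3.6) and (4.2),

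$$
E\sum_i\{V_i^21(S_i\le2)\}(X_i)\le2n\int E(V^{*2})\,\pi\,d\mu\lesssim n^2\varepsilon^2 .
$$

This also bounds the variance of the martingale part of $\sum_i\{V_i1(S_i\le2)\}(X_i)$. Without the indicator, the sum of the conditional means would be

$$
\sum_{j\le i\le n}\langle r(\cdot,Z_i),r(\cdot,Z_j)\rangle_\pi=\tfrac12\|V\|_\pi^2+\tfrac12\sum_j\|r(\cdot,Z_j)\|_\pi^2,
$$

because $r(\cdot,z)$ is orthogonal to $1,\phi_1,\dots,\phi_m$. This has mean $O(n\varepsilon^2)$. The indicator changes it by at most $2n\int|S_n-1|V^*\pi\,d\mu$, whose mean is $O(n\varepsilon)$ by the Cauchy–Schwarz inequality.

The reversed argument applies to $V-V_i$. Altogether,

$$
E\Big\{\Big|n^{-1}\sum_iV(X_i)\Big|;\mathcal B_n\Big\}\lesssim\varepsilon,\qquad E\Big\{n^{-2}\sum_iV(X_i)^2;\mathcal B_n\Big\}\lesssim\varepsilon^2. \tag{5.4}
$$

For fixed $m$, we have $\bar\psi_l=O_p(n^{-1/2})$ and $\max_i|\phi_l(X_i)|=o_p(\sqrt n)$. Thus $\max_i|F(X_i)|=o_p(1)$, and the ergodic theorem gives

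$$
\sum_iF(X_i)^2=n\sum_{l\le m}\lambda_l\bar\psi_l^2+o_p(1).
$$

Put $y_i=S_n(X_i)-1$. Since $\varepsilon$ can be made arbitrarily small, (5.4) shows that $\max_i|y_i|=o_p(1)$ and $\sum_iy_i^2=O_p(1)$. Hence

$$
n(\hat c/c-1)=-\sum_iy_i+\sum_iy_i^2+o_p(1).
$$

By (5.4), replacing $y_i$ by $F(X_i)$ makes an error that vanishes in probability as $n\to\infty$ and then $m\to\infty$. Up to $o_p(1)$, the resulting expression is

$$
-n\sum_{l\le m}\sqrt{\lambda_l}\,\bar\psi_l\big(\bar\phi_l-\sqrt{\lambda_l}\,\bar\psi_l\big). \tag{5.5}
$$

The martingale differences $\phi_l(X_i)-\sqrt{\lambda_l}\psi_l(Z_i)$ and $\psi_l(Z_{i+1})-\sqrt{\lambda_l}\phi_l(X_i)$ are mutually uncorrelated, with variance $1-\lambda_l$. Therefore, jointly for $l\le m$,

$$
\sqrt n\big(\bar\phi_l-\sqrt{\lambda_l}\,\bar\psi_l,\ \bar\psi_l-\sqrt{\lambda_l}\,\bar\phi_l\big)\Rightarrow\sqrt{1-\lambda_l}\,(\xi_l,\eta_l).
$$

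Solving gives $\sqrt n\,\bar\psi_l\Rightarrow(\eta_l+\sqrt{\lambda_l}\,\xi_l)/\sqrt{1-\lambda_l}$. Substitution in (5.5) yields the first $m$ terms of the asserted series. That series converges in mean square because $T<\infty$. ∎

The factors $1-\lambda_l$ have cancelled. An eigenvalue close to 1 contributes at most 1 to the magnitude of the limiting mean and at most 3 to the limiting variance, although it may delay the approach to the limit.

### 5.3. Probit regression

Consider the sampler of Albert and Chib (1993) with any model matrix $\mathsf X$ and a proper normal prior of precision $\mathsf Q$. The regression coefficient $\beta$ plays the role of $X$, and the latent responses form $Z$. Kong et al. use $Z_2,\dots,Z_{n+1}$ in the denominator. By reversibility, their estimator has the same stationary law as (1.1).

The sampler is ergodic because $k>0$. Chakraborty and Khare (2017) gave sufficient conditions for it to be of trace class. The following argument needs no condition on $\mathsf X$.

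The density $p(\beta\mid z)$ is normal with covariance $\Sigma=(\mathsf X^{\mathsf T}\mathsf X+\mathsf Q)^{-1}$. It is a constant multiple of $\exp(-|Y|^2/2)$, where $Y=\Sigma^{1/2}\nabla_\beta\log p(\beta\mid z)$ is affine in $z$ with a fixed linear part. Fisher's identity gives

$$
E(Y\mid\beta)=\Sigma^{1/2}\nabla\log\pi(\beta).
$$

The norm of this vector grows at least linearly in $|\beta|$, because the posterior is strongly log-concave.

Given $\beta$, the components of $Z$ are truncated normal. They are log-concave with variance at most 1, so their central moments of each order are bounded uniformly in $\beta$. Markov's inequality now shows that $E\{p(\beta\mid Z)\mid\beta\}$ decreases faster than every power of $|\beta|$. Hence

$$
1+T=\int E\{p(\beta\mid Z)\mid\beta\}\,d\beta<\infty,
$$

and Theorems 3 and 4 apply.

Table 1 of Kong et al. provides a numerical comparison. For $n=500$, $1000$, $2500$ and $5000$, their standard deviations of $\log\hat c$, multiplied by $n$, are $4.69$, $5.05$, $5.10$ and $5.15$. The last two reported means differ by $0.0035$, which suggests a bias near $-17.5/n$. These figures are compatible with Theorem 4, under which the limiting variance, here about $26.5$, lies between $T$ and $3T$.

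## 6. Conclusions

The likelihood for the base-line measure treats Markov chain draws as though they came from a fixed stratified design. For two-block Gibbs and Metropolis–Hastings samplers this is correct to first order, provided that the weights have a second moment and the mixture covers the integrand in the sense of (4.1). Consistency needs only ergodicity and integrability. At second order the dependence reappears, and for a trace class Gibbs sampler it centres the relative error of the marginal likelihood at $-T/n$.

The necessity statements concern mean error for Gibbs samplers with a gap; no converse is proved for Metropolis–Hastings sampling. Non-reversible samplers, including the unadjusted Langevin algorithm in general, are not covered, and Section 3.5 shows that they need a further assumption. Direct evaluation of (1.1) takes $n^2$ density evaluations, so all comparisons above are per draw and not per unit of computing time.
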